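\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pp}{\varphi}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\Large\textbf{Tracing the genealogy of weakly pulse-coupled oscillators through the phase response curve}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical pulse-coupled oscillators synchronize through a sequence of absorptions, which forms a random tree when the initial phases are independent and uniform. We study the law of this tree for fully connected networks with non-additive excitatory pulses, in the limit of vanishing pulse strength at fixed network size $N$. The infinitesimal phase response curve $Z$ is assumed to satisfy the condition $Z'(\pp)+Z'(1-\pp)>0$ of Aeyels and Wylleman. The tree is Kingman's coalescent for all $N$ if and only if the left-hand side is constant. For $Z$ of class $C^4$, we then let $N$ grow and find a sharp threshold in the cosine coefficients of the left-hand side, normalized to mean one. If they all exceed $-1/2$, the surviving clusters stay evenly spread, their number decays as in Kingman's coalescent, and the rescaled synchronization time has a finite limit law as $N\to\infty$. This covers the leaky integrate-and-fire model and every quadratic one that satisfies the condition. Even spreading fails as soon as one coefficient is at most $-1/2$, which can happen for an increasing $Z$.
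\end{abstract}

\section{Introduction}

Take $N$ identical oscillators, each of which fires once per cycle and thereby advances the phases of all the others. An oscillator that is pushed to its threshold is absorbed by the firing one, and the two stay together. In this way clusters form and merge, and under suitable conditions a single cluster remains.

A synchronized population therefore has a genealogy: a tree recording which clusters merged, and when. If the initial phases are random, so is the tree. What is its law? Can this deterministic system produce one of the Markov coalescents of probability theory? Does the height of the tree, which is the time needed to synchronize, grow with $N$?

The known synchronization theorems say that the tree exists. They are phrased in terms of the infinitesimal phase response curve (iPRC) $Z$: a weak pulse of strength $\eps$ advances the phase $\pp\in[0,1]$ by about $\eps Z(\pp)$. Mirollo and Strogatz \cite{MS} proved almost sure synchronization for integrate-and-fire oscillators with $Z'>0$, including those of Peskin \cite{Peskin}. For weak pulses, Aeyels and Wylleman \cite{AW} relaxed the hypothesis to
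\begin{equation}\label{AW}
Z'(\pp)+Z'(1-\pp)>0,\qquad \pp\in[0,1],
\end{equation}
by showing that this expression, summed over pairs of clusters, is the rate at which phase volume expands. They use its sign. We show that its shape controls the genealogy.

We assume \eqref{AW} throughout. Integrating it gives $\Delta=Z(1)-Z(0)>0$, and we put
\begin{equation}\label{defq}
q(\pp)=\frac{Z'(\pp)+Z'(1-\pp)}{2\Delta},\qquad
c_m=\int_0^1q(\pp)\cos(2\pi m\pp)\,d\pp ,
\end{equation}
so that $c_0=1$. As in \cite{AW}, the network is fully connected and a cluster fires with the strength of a single oscillator. The initial phases are independent and uniform, and time is measured in units of $1/(\eps\Delta)$ periods. All results concern the limit $\eps\to0$ at fixed $N$. When $N$ tends to infinity, it does so afterwards.

Our first result (Theorem \ref{thm:kingman}) is an exact solution. If $q$ is constant, then each pair of clusters merges at rate $2$, independently of the past. This is Kingman's coalescent \cite{Kingman}, the basic model of ancestry in population genetics, and the mean synchronization time is $1-1/N$. Such an iPRC is a linear function plus an arbitrary function symmetric about $\pp=1/2$. The symmetric part changes the trajectories but has no effect on the law of the tree. No other iPRC produces Kingman's coalescent for all $N$.

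Our main result (Theorem \ref{thm:main}) concerns nonconstant $q$. Let $Z$ be of class $C^4$ and suppose that
\begin{equation}\label{half}
c_m>-\tfrac12\qquad\text{for all } m\geq1 .
\end{equation}
Then the clusters remain evenly spread around the circle for as long as they are numerous, with an explicit asymptotic joint density. Their number falls to $K$ at time $1/K-1/N+O(K^{-3/2})$, just as for Kingman's coalescent. The synchronization time has moments bounded independently of $N$, and it converges in law as $N\to\infty$.

Condition \eqref{half} is necessary as well as sufficient for even spreading (Theorem \ref{thm:beyond}). If some $c_m$ is below $-1/2$ and none equals $-1/2$, the clusters develop a macroscopically uneven distribution while their number is still large. The threshold is crossed inside the class of Mirollo and Strogatz.

Earlier quantitative work is of a different kind. The synchronization time of two oscillators is estimated in \cite{MS} for a solvable example. O'Keeffe, Krapivsky and Strogatz \cite{OKS}, followed by O'Keeffe \cite{OK16}, derived rate equations for the cluster sizes in the early and middle stages, for pulses of order $1/N$. These papers are the closest to ours. They obtain uniformly distributed clusters by scrambling the oscillators at each firing, or assume uniformity as an approximation. The authors of \cite{OKS} ask whether some pulses would preserve uniformity, or lead to another tractable distribution. Theorems \ref{thm:kingman} and \ref{thm:main} answer this for weak non-additive pulses. More recently, O'Keeffe \cite{OK26} computed the probability of synchronization for a linear charging curve and additive pulses. The mean-field results of \cite{MauSep,CDRZ} follow a density of oscillators until the firing rate blows up, and do not resolve individual absorptions.

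Markov coalescents are known to arise from other deterministic systems with random data. An example is the additive coalescent in one-dimensional gravitation \cite{Giraud}; see \cite{Aldous} for general background. To our knowledge, neither the law of the absorption tree nor a threshold such as \eqref{half} has been obtained for pulse-coupled oscillators.

\section{Networks of oscillators}\label{sec:networks}

In this section we fix the model and describe its weak coupling limit, a flow in which clusters merge on contact.

\subsection{Oscillator and network model}

Each oscillator has a phase $\pp\in[0,1]$ that increases at unit speed. A \emph{cluster} is a maximal set of oscillators with a common phase. On reaching $1$, a cluster fires and is reset to $0$, and every other phase $\pp$ jumps to $\min\{1,\kappa(\eps,\pp)\}$. A cluster brought to $1$ joins the firing cluster and emits no pulse of its own. The jump does not depend on the size of the firing cluster.

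We assume that $\kappa$ is of class $C^2$ on $[0,\eps_0]\times[0,1]$, with $\kappa(0,\pp)=\pp$ and $\kappa(\eps,\pp)\geq\pp$. The iPRC is $Z=\partial_\eps\kappa(0,\cdot)$. Thus $\kappa=\pp+\eps Z+O(\eps^2)$, and $\kappa$ is strictly increasing in $\pp$ for small $\eps$.

Rescaling $\eps$, we take $\Delta=1$ until the end of Sec.~\ref{sec:main}. The \emph{slow time} $t$ is $\eps$ times real time. We write $a=\min q\in(0,1]$.

\subsection{Phase space and limit flow}

Let $\T=\mathbb R/\mathbb Z$. For $k\geq2$ clusters at distinct positions $\theta=(\theta_1,\dots,\theta_k)\in\T^k$, consider
\begin{equation}\label{flow}
\dot\theta_i=v_i(\theta)=\sum_{j\neq i}Z(\theta_i-\theta_j),
\end{equation}
where differences are read in $(0,1)$. This is the usual averaged model; see \cite{MSS}.

The configurations with a given cyclic order form a \emph{chamber}. It is parametrized by one position and by the $k$ gaps between neighbours, whose sum is $1$. Each argument of $Z$ is a sum of gaps, so $v$ extends as a $C^1$ field to a neighbourhood of the closed chamber. Where a gap $g$ vanishes, the other clusters act equally on its two ends, and hence
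\begin{equation}\label{transversal}
\dot g=Z(0)-Z(1)=-1\qquad\text{on the face } g=0 .
\end{equation}
The backward flow $\Psi_{-t}$ therefore maps the closed chamber into the open one for all $t>0$.

Pairing the terms $(i,j)$ and $(j,i)$ gives
\begin{equation}\label{div}
\dv v=\sum_{i\neq j}q(\theta_i-\theta_j)\geq ak(k-1).
\end{equation}
This is the infinitesimal form of the Jacobian computation in \cite{AW}. The Jacobian determinant of $\Psi_{-t}$ is
\[
J_t=\exp\Big(-\int_0^t(\dv v)\circ\Psi_{-u}\,du\Big).
\]
Let $\tau(\theta)$ be the first time at which a gap closes. The set $\{\tau>t\}$ is the image of the open chambers under $\Psi_{-t}$, so
\begin{equation}\label{survival}
\operatorname{Leb}\{\tau>t\}\leq e^{-ak(k-1)t}.
\end{equation}

For an ordered pair $(i,j)$, the face points at which $i$ lies immediately behind $j$ are parametrized by the $k-1$ positions that remain when $i$ and $j$ are identified. Denote this parametrization by $\iota_{ij}$.

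\begin{prop}\label{prop:box}
For every measurable $f\geq0$ on $\T^k$,
\begin{equation}\label{box}
\int_{\T^k}f=\sum_{i\neq j}\int_{\T^{k-1}}\int_0^\infty f(\Psi_{-t}\iota_{ij}\theta)\,J_t(\iota_{ij}\theta)\,dt\,d\theta .
\end{equation}
\end{prop}

\begin{proof}
By \eqref{survival}, almost every point reaches a face. The points at which two gaps close together are backward images of sets of codimension two, so they form a null set. Almost every point is thus uniquely of the form $\Psi_{-t}\iota_{ij}\theta$, with $t=\tau$. By \eqref{transversal}, the map $(t,\theta)\mapsto\Psi_{-t}\iota_{ij}\theta$ has Jacobian of modulus $1$ at $t=0$. By the flow property, the modulus is $J_t$ at time $t$.
\end{proof}

We now define the \emph{limit process}. Start with $N$ independent uniform positions and follow \eqref{flow} until two of them meet. Replace these two by one cluster, and continue. By \eqref{box}, the configuration after each merger has a density. Hence, almost surely, there are $N-1$ mergers, each of exactly two clusters.

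Let $T_k$ be the time at which the number of clusters becomes $k$, so that $T_N=0$ and $T_1$ is the synchronization time. Let $\theta^{(k)}\in\T^k$ list the positions at time $T_k$ in uniformly random order.

\begin{prop}\label{prop:limit}
Fix $N$. For almost every initial condition, the pulse-coupled network has the same sequence of mergers as the limit process for all sufficiently small $\eps$. As $\eps\to0$, the slow times of the mergers, and the phase differences at those times, converge to those of the limit process.
\end{prop}

\begin{proof}
Give cluster $i$ the position $\theta_i=\pp_i-t/\eps \bmod 1$, which is constant between firings. When $j$ fires, $\theta_i$ increases by $\eps Z(\theta_i-\theta_j)+O(\eps^2)$ unless $i$ is absorbed. Absorption requires a gap of size $O(\eps)$. In its absence the cyclic order is preserved, and a round of $k$ firings takes slow time $\eps+O(\eps^2)$ and maps $\theta$ to $\theta+\eps v(\theta)+O(\eps^2)$. This is an Euler scheme for the $C^1$ field of the chamber.

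Suppose that the stage with $k$ clusters begins at a configuration converging to a point $\theta$ of an open chamber, and that exactly one gap closes at time $\tau(\theta)$. Fix a small $\delta>0$. By Gronwall's inequality, the network stays within $o(1)$ of the solution of the extended field until the next absorption or until time $\tau+\delta$, whichever comes first. The gaps of that solution are bounded away from zero up to time $\tau-\delta$, so no absorption occurs that early. By \eqref{transversal}, one of them is negative at time $\tau+\delta$, so an absorption has occurred by then. In between only one gap is small, so the same two clusters merge. Letting $\delta\to0$ gives convergence of the time and the configuration. Induction on the stage completes the proof.
\end{proof}

From here on, all probabilities refer to the limit process.

\section{Main theorems}\label{sec:main}

Formula \eqref{box} separates two effects. Volume leaves through each face at a fixed rate, and it expands in the interior at a rate set by $q$. When $q$ is constant the two balance exactly. We treat this case first, and then construct densities for which they balance approximately when $k$ is large.

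\subsection{Absorption as a Markov process}

By \emph{Kingman's coalescent} we mean the Markov chain on partitions of $\{1,\dots,N\}$ that starts from singletons and merges each pair of blocks at rate $2$.

\begin{thm}\label{thm:kingman}
Under \eqref{AW}, the following statements about the limit process are equivalent.
\begin{enumerate}
\item[(i)] $Z'(\pp)+Z'(1-\pp)$ is constant.
\item[(ii)] For every $N$, the partition into clusters is Kingman's coalescent.
\item[(iii)] For every $N$ and $t$, conditionally on the history of the partition up to time $t$, the cluster positions are independent and uniform.
\item[(iv)] For $N=2$, the synchronization time is exponentially distributed.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (i). Then $q=1$ and $J_t=e^{-k(k-1)t}$. Start from $k$ independent uniform positions. Formula \eqref{box} says that the merging pair, the time $\tau$ and the new configuration are independent. It also says that the pair is uniform, that $\tau$ is exponential with rate $k(k-1)$, and that the new configuration is uniform on $\T^{k-1}$. Induction gives (ii). Since $J_t$ is constant in space, the configuration at time $t$ is uniform conditionally on $\tau>t$. This gives (iii).

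Clearly (ii) implies (iv). So does (iii), because it makes $T_1$ memoryless for $N=2$.

Assume (iv). Along the backward flow from either face, the gap that has just opened satisfies
\[
g'=Z(1-g)-Z(g)=1-2\int_0^gq,\qquad g(0)=0 .
\]
Since $q>0$ and $\int_0^{1/2}q=1/2$, the function $g$ increases from $0$ to $1/2$. By \eqref{box}, $T_1$ has density $2\exp(-2\int_0^tq(g(u))\,du)$. This equals $2$ at $t=0$, so it is an exponential density only if $q(g(t))=1$ for all $t$. Thus $q=1$ on $[0,1/2]$, and by symmetry on $[0,1]$.
\end{proof}

\begin{rem}
Under (i), $T_K$ is a sum of independent exponential variables with rates $k(k-1)$, $K<k\leq N$, and $\E T_K=1/K-1/N$. For affine $Z$ the gaps obey $\dot g=kg-1$, a particle version of the coarsening model of Carr and Penrose \cite{CP}. Adding a symmetric function to $Z$ adds a divergence-free field to \eqref{flow}. Volume-preserving oscillator networks can have complicated trajectories \cite{Pikovsky}, but the proof needs no information about them.
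\end{rem}

\subsection{Synchronization of large networks}

For the rest of Sec.~\ref{sec:main} we assume $Z\in C^4[0,1]$. The letters $C$ and $\gamma$ denote positive constants, which may change from line to line. They never depend on $N$, on the number of clusters or on the configuration.

The \emph{discrepancy} of $\theta\in\T^k$ is
\[
D(\theta)=\sup_{\text{arcs }I}\big|\#\{j:\theta_j\in I\}-k|I|\big|\in[1,k].
\]
Deleting a point changes $D$ by at most $1$. For independent uniform points, $D$ is of order $\sqrt k$. More precisely, the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} gives
\begin{equation}\label{DKW}
\operatorname{Leb}\{D>x\}\leq2e^{-x^2/(2k)}.
\end{equation}
Given numbers $r_k\in(0,\infty]$, define the event
\[
\cG_K=\{\,D\leq r_k\text{ throughout the stage with $k$ clusters, for every }K<k\leq N\,\}.
\]
Unless we say otherwise, $r_k=k^{3/5}$. In that case $\cG_K$ is what we mean by saying that the clusters stay \emph{evenly spread} until $K$ remain.

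\subsubsection{A comparison principle}

For functions $w$ on $\T^k$ and on $\T^{k+1}$, respectively, put
\[
\cL w=v\cdot\nabla w+(\dv v)w,\qquad
\cA w(\theta)=\frac1k\sum_{i=1}^kw(\theta,\theta_i),\qquad\theta\in\T^k .
\]
The operator $\cA$ averages over the ways of undoing a merger. The next statement is in the spirit of Rantzer's density criterion \cite{Rantzer}, with one density for each number of clusters.

\begin{prop}\label{prop:comparison}
Let $1\leq K<N$ and $\lambda\in\mathbb R$, and let $\cE\subset\T^N$ be a permutation-invariant measurable set of initial conditions. Let $f_k$ be the density of $\theta^{(k)}$ under the measure $e^{\lambda T_k}\one_{\cG_k\cap\cE}\,d\Prob$. For $K<k\leq N+1$, let $w_k\geq0$ be symmetric and continuous on $\T^k$, and $C^1$ in each chamber. Suppose that $\one_\cE\leq\cA w_{N+1}$ and that, inside the chambers,
\begin{equation}\label{super}
(\cL-\lambda)w_k\geq k(k-1)\,\cA w_{k+1}\quad\text{on }\{D\leq r_k\},\qquad K<k\leq N .
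\end{equation}
Then $f_K\leq\cA w_{K+1}$ almost everywhere.
\end{prop}

\begin{proof}
We have $f_N=\one_\cE\leq\cA w_{N+1}$. Suppose that $f_k\leq\cA w_{k+1}$ for some $k>K$. By \eqref{box} and symmetry, $f_{k-1}(\theta)$ is the average, over the $k-1$ face points $y=(\theta,\theta_i)$, of
\[
\int_0^{t^*}k(k-1)\,e^{\lambda t}J_t(y)f_k(\Psi_{-t}y)\,dt .
\]
Here $t^*$ is the time at which the backward orbit leaves $\{D\leq r_k\}$. By \eqref{super}, the integrand is at most
\[
-\frac{d}{dt}\big[e^{\lambda t}J_t(y)w_k(\Psi_{-t}y)\big].
\]
The integral is therefore at most $w_k(y)$, and $f_{k-1}\leq\cA w_k$.
\end{proof}

For example, take $r_k=\infty$, $\lambda=a$ and $w_k=(2/a)^{N+1-k}$. Then \eqref{super} follows from \eqref{div}, and we obtain
\begin{equation}\label{crude}
\E\, e^{aT_1}\leq(2/a)^{N-1}.
\end{equation}
So volume expansion alone bounds the mean synchronization time by a multiple of $N$. To remove the dependence on $N$, we need nonconstant $w_k$.

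\subsubsection{The key computation}

We try exponentials of quadratic forms in the empirical measure. Weights of this type are familiar from mean-field limits; see, e.g., \cite{BJW}. Sums over $m$ run over $\mathbb Z\setminus\{0\}$ unless indicated otherwise.

For a configuration of $k$ distinct points, put
\[
S_m=\sum_je^{2\pi\ii m\theta_j},\qquad
Q=\sum_m\frac{|S_m|^2}{(2\pi m)^2},\qquad R=1+\frac{DQ}k .
\]
For a function $H$ on $\T$, write $H_\theta(x)=\sum_jH(x-\theta_j)$. Let $\psi(x)=\frac12-x$ on $(0,1)$, with $\psi(0)=0$, and let $F=\psi_\theta$. Then $F$ has mean zero and derivative $\nu=\sum_j\delta_{\theta_j}-k\,dx$. Hence $\|F\|_\infty\leq D$ and $\|F\|_2^2=Q$. Since $\sqrt Q\leq D$ and $1\leq D\leq k$,
\begin{equation}\label{errors}
Q/k\leq R,\qquad Q^2/k^2\leq Q^{3/2}/k\leq R\leq1+Q .
\end{equation}

Call a real function $H$ \emph{admissible} if $H=\alpha\psi+H_0$, where $H_0$ is continuous, has mean zero, and has Fourier coefficients $O(m^{-2})$.

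\begin{lem}\label{lem:quadrature}
If $H$ is admissible then $\|H_\theta\|_\infty\leq CD$, and $\|H_\theta\|_\infty\leq C\sqrt Q$ when $\alpha=0$. If $G$ and $H$ are admissible then
\[
\frac1k\sum_jG_\theta(\theta_j)H_\theta(\theta_j)=\int_\T G_\theta H_\theta+O(R).
\]
The constants depend only on bounds for $|\alpha|$ and $\sup_m m^2|\widehat H_0(m)|$, and on the same quantities for $G$.
\end{lem}

\begin{proof}
Write $H_\theta=\alpha F+h$. Parseval's identity gives $\|h'\|_2\leq C\sqrt Q$. As $h$ has mean zero, also $\|h\|_\infty\leq C\sqrt Q$. This proves the first assertion. Let $\tilde h$ be the corresponding part of $G_\theta$.

We must show that $\int G_\theta H_\theta\,d\nu=O(k+DQ)$. At each $\theta_j$, the function $F$ jumps by $1$ and takes the midpoint value. Therefore
\[
d(F^2)=2F\,d\nu,\qquad d(F^3)=3F^2\,d\nu+\tfrac14\sum_j\delta_{\theta_j}.
\]
It follows that
\[
\int F^2\,d\nu=-\frac k{12},\qquad
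\int Fh\,d\nu=-\frac12\int F^2h',\qquad
\int h\tilde h\,d\nu=-\int F\,(h\tilde h)' .
\]
By the Cauchy--Schwarz inequality, the last two are $O(DQ)$. The same holds for $\int F\tilde h\,d\nu$.
\end{proof}

A \emph{kernel} is a real even sequence $b=(b_m)_{m\neq0}$ such that, for some $\beta$ and $M$,
\[
|\beta|\leq M,\qquad |b_m-\beta m^{-2}|\leq M|m|^{-3}.
\]
We call $M$ a \emph{bound} for $b$. Since $q\in C^3[0,1]$, three integrations by parts show that $(c_m)$ is a kernel. For every $k$, define on $\T^k$
\[
\Phi_b=\frac1k\sum_mb_m|S_m|^2=\frac1k\sum_{i,j}B(\theta_i-\theta_j),\qquad B(x)=\sum_mb_me^{2\pi\ii mx}.
\]
Then $|\Phi_b|\leq CQ/k\leq Ck$. The function $B$ is admissible with $\alpha=0$. It is $C^1$ on $[0,1]$, and $B'$ is admissible if it is given the value $0$ at the origin of $\T$.

\begin{prop}\label{prop:key}
Let $k\geq2$, and let $b,b^+$ be kernels with bound $M$ such that $|b_m^+-b_m|\leq M/(km^2)$. On $\T^k$,
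\begin{equation}\label{onestep}
\big|\log\cA e^{-\Phi_{b^+}}+\Phi_b\big|\leq C(Q+k)/k^2\leq C .
\end{equation}
There are $k_0$ and $\eta_0>0$ such that, for $k\geq k_0$, $D\leq\eta_0k$ and $|\lambda|\leq k^{3/2}$, the following quotient is positive and satisfies
\begin{align}
\log\frac{(\cL-\lambda)e^{-\Phi_b}}{k(k-1)\,\cA e^{-\Phi_{b^+}}}
={}&\frac1{k^2}\sum_m\big[(1+2b_m)(c_m-b_m)+k(b^+_m-b_m)\big]|S_m|^2\notag\\
&+\frac1k\sum_m(b_m-c_m)-\frac\lambda{k(k-1)}+O\Big(\frac R{k^2}+\frac{\lambda^2}{k^4}\Big).\label{key}
\end{align}
All constants depend only on $Z$ and $M$.
\end{prop}

\begin{proof}
We use \eqref{errors} repeatedly to collect error terms.

\emph{The numerator.} By \eqref{div},
\[
\dv v=k(k-1)+\sum_mc_m(|S_m|^2-k).
\]
The function $Z+\psi$ has equal limits at $0$ and $1$. Hence, on $(0,1)$, $Z$ differs by a constant from an admissible function $H$, and
\begin{equation}\label{speed}
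v_i=H_\theta(\theta_i)+\text{a constant independent of $i$}.
\end{equation}
We have $\partial_i\Phi_b=\frac2kB'_\theta(\theta_i)$. These derivatives sum to zero, so the constant in \eqref{speed} does not contribute to $v\cdot\nabla\Phi_b$. Integration by parts gives $\operatorname{Re}(-2\pi\ii m\widehat Z(m))=1-c_m$. By Lemma \ref{lem:quadrature} and Parseval's identity,
\[
v\cdot\nabla\Phi_b=2\int B'_\theta H_\theta+O(R)=2\sum_mb_m(1-c_m)|S_m|^2+O(R).
\]
Thus $(\cL-\lambda)e^{-\Phi_b}=k(k-1)(1+x)e^{-\Phi_b}$, where
\begin{equation}\label{numerator}
x=\frac1{k^2}\sum_m\big[c_m-2b_m(1-c_m)\big]|S_m|^2-\frac1k\sum_mc_m-\frac\lambda{k(k-1)}+O\Big(\frac R{k^2}\Big).
\end{equation}
In particular $|x|\leq C(Q+k+|\lambda|)/k^2$, which is at most $1/2$ for suitable $k_0$ and $\eta_0$. Hence $\log(1+x)=x+O(R/k^2+\lambda^2/k^4)$.

\emph{The denominator.} Let a bar denote the average over $i$. Put $y_i=B_\theta(\theta_i)$, so that $\bar y=\Phi_b$ and $|y_i|\leq C\sqrt Q$. Doubling the $i$th point changes $\Phi_b$ by
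\[
d_i=\Phi_b(\theta,\theta_i)-\Phi_b(\theta)=\frac{2y_i+B(0)-\Phi_b}{k+1},
\qquad |d_i|\leq\frac{C(1+\sqrt Q)}k\leq C .
\]
Lemma \ref{lem:quadrature} gives $\overline{y^2}=\sum_mb_m^2|S_m|^2+O(R)$. Therefore
\[
\bar d=\frac{\Phi_b+B(0)}k+O\Big(\frac R{k^2}\Big),\qquad
\overline{d^2}=\frac4{k^2}\sum_mb_m^2|S_m|^2+O\Big(\frac R{k^2}\Big),\qquad
\overline{|d|^3}=O\Big(\frac R{k^2}\Big).
\]
Expand $e^{-d_i}$ to second order. The average $\overline{e^{-d}}$ lies between two positive constants and differs from $1$ by $O((Q+k)/k^2)$, so taking its logarithm adds an error $O(R/k^2)$. We obtain
\begin{equation}\label{denominator}
\log\cA e^{-\Phi_b}=-\Phi_b+\frac1{k^2}\sum_m(2b_m^2-b_m)|S_m|^2-\frac1k\sum_mb_m+O\Big(\frac R{k^2}\Big).
\end{equation}

Apply \eqref{denominator} to $b^+$. In the two sums, $b^+$ may be replaced by $b$ at a cost $O(R/k^2)$. Moreover
\[
\Phi_{b^+}-\Phi_b=\frac1k\sum_m(b_m^+-b_m)|S_m|^2=O(Q/k^2).
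\]
This gives \eqref{onestep}, which extends to all of $\T^k$ by continuity. Subtracting from \eqref{numerator} gives \eqref{key}, because
\[
c-2b(1-c)-(2b^2-b)=(1+2b)(c-b).\qedhere
\]
\end{proof}

The two roots $b=c$ and $b=-1/2$ of this last polynomial are the source of condition \eqref{half}.

\subsubsection{The density of the surviving clusters}

To cancel the first sum in \eqref{key}, let $b_m(s)$ solve
\begin{equation}\label{riccati}
b_m'=(1+2b_m)(c_m-b_m),\qquad b_m(0)=0 .
\end{equation}
The solution moves monotonically from $0$ towards $\max\{c_m,-1/2\}$, which is its limit as $s\to\infty$. In particular $1+2b_m>0$, and $b_m$, $b_m'$ and $b_m''$ are $O(|c_m|)$ uniformly in $s\geq0$. From $b_m'=c_m-b_m+O(c_m^2)$ we get
\[
b_m(s)=(1-e^{-s})c_m+O(m^{-4}),
\]
so the sequences $b(s)$ are kernels with a common bound. Define
\[
\Pi(s)=\prod_{m\geq1}(1+2b_m(s)),\qquad s_k=\log\frac{N+1}k,\qquad
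u_k=\Pi(s_k)\,e^{-\Phi_{b(s_k)}}\quad\text{on }\T^k .
\]
Then $\Pi\leq C$ and $u_{N+1}=1$. The next estimate does not require \eqref{half}.

\begin{prop}\label{prop:density}
There is $K_0$ such that, for $K_0\leq K<N$ and $|\lambda|\leq K^{3/2}$, the density $f_K$ of $\theta^{(K)}$ under $e^{\lambda T_K}\one_{\cG_K}\,d\Prob$ satisfies
\begin{equation}\label{density}
f_K\leq\exp\Big[\lambda\Big(\frac1K-\frac1N\Big)+CK^{-1/5}+C\lambda^2K^{-3}\Big]\,u_K\,\one_{\{D\leq2K^{3/5}\}}.
\end{equation}
\end{prop}

\begin{proof}
Apply Proposition \ref{prop:key} with $b=b(s_k)$ and $b^+=b(s_{k+1})$. Since $s_{k+1}-s_k=-1/k+O(k^{-2})$, equation \eqref{riccati} makes the bracket in \eqref{key} of size $O(1/(km^2))$. The first sum thus contributes $O(Q/k^3)=O(R/k^2)$.

Next, $(\log\Pi)'=\sum_m(c_m-b_m)$ and $(\log\Pi)''$ is bounded. So $\log\Pi(s_k)-\log\Pi(s_{k+1})$ cancels the second sum up to $O(k^{-2})$.

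On $\{D\leq k^{3/5}\}$ we have $R\leq2k^{4/5}$. On this set, for $k>K_0$,
\[
\log\frac{(\cL-\lambda)u_k}{k(k-1)\cA u_{k+1}}\geq-e_k,\qquad
e_k=\frac\lambda{k(k-1)}+C\big(k^{-6/5}+\lambda^2k^{-4}\big).
\]
Hence $w_k=u_k\exp\sum_{j=k}^Ne_j$ satisfies \eqref{super}, with $w_{N+1}=1$. Proposition \ref{prop:comparison} gives $f_K\leq\cA w_{K+1}$.

On $\cG_K$ we have $D(\theta^{(K)})\leq(K+1)^{3/5}+1\leq2K^{3/5}$. For such configurations, \eqref{onestep} gives $\cA u_{K+1}\leq e^{CK^{-4/5}}u_K$. Summing the $e_j$ completes the proof.
\end{proof}

Condition \eqref{half} is needed when we integrate this bound.

\begin{lem}\label{lem:integrable}
Let $0<\delta<1/2$ and $M>0$. There are $p>1$ and $C$ such that every real even sequence with $b_m\geq-\frac12+\delta$ and $|b_m|\leq M/m^2$ satisfies
\[
\int_{\T^k}e^{-p\Phi_b}\one_{\{D\leq2k^{3/5}\}}\leq C\qquad\text{for all }k .
\]
For each such sequence, $\int e^{-\Phi_b}\one_{\{D\leq2k^{3/5}\}}\to\prod_{m\geq1}(1+2b_m)^{-1}$ as $k\to\infty$.
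\end{lem}

\begin{proof}
In this proof the $\theta_j$ are independent and uniform. Put $X_m=|S_m|^2/k$. For any $L$,
\[
-\Phi_b\leq(1-2\delta)\sum_{m=1}^LX_m+2M\sum_{m>L}\frac{X_m}{m^2}.
\]
Choose $p>1$ with $\rho=p^2(1-2\delta)<1$, and let $p'$ be the conjugate exponent. Choose $L$ with $2pp'M\sum_{m>L}m^{-2}\leq1/2$. By H\"older's inequality it suffices to bound
\[
\E\Big[\exp\Big(\rho\sum_{m=1}^LX_m\Big);\,D\leq2k^{3/5}\Big]
\quad\text{and}\quad
\E\exp\Big(2pp'M\sum_{m>L}\frac{X_m}{m^2}\Big).
\]

The moment $\E|S_m|^{2n}$ counts pairs of $n$-tuples of indices that are rearrangements of each other, so it is at most $n!\,k^n$. Thus $\E e^{X_m/2}\leq2$, and by convexity the second expectation is at most $2$.

For the first, write $\sum_{m=1}^LX_m=|\xi|^2/2$, where
\[
\xi=k^{-1/2}\sum_jY(\theta_j),\qquad Y(x)=\sqrt2\,(\cos2\pi mx,\ \sin2\pi mx)_{1\leq m\leq L}.
\]
The vector $Y$ is bounded and centred, with identity covariance. For a unit vector $e$, Bernstein's inequality gives
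\[
\Prob(e\cdot\xi>x)\leq\exp\big(-x^2/(2+Cxk^{-1/2})\big).
\]
Since $|S_m|\leq2\pi mD$, we have $|\xi|\leq Ck^{1/10}$ on $\{D\leq2k^{3/5}\}$. Fix $\rho'\in(\rho,1)$. A sufficiently fine finite net of unit vectors yields $\Prob(|\xi|>x)\leq Ce^{-\rho'x^2/2}$ for $x\leq Ck^{1/10}$ and all large $k$. This bounds the first expectation. The remaining values of $k$ are covered by $|\Phi_b|\leq Ck$.

By the central limit theorem, any finite family of the $X_m$, $m\geq1$, converges in law to independent exponential variables $E_m$ of mean one. Since $\E X_m=1$ and $\sum|b_m|<\infty$, it follows that $\Phi_b$ converges in law to $2\sum_{m\geq1}b_mE_m$. The last assertion now follows from \eqref{DKW} and uniform integrability.
\end{proof}

\subsubsection{Main result}

\begin{thm}\label{thm:main}
Let $Z\in C^4[0,1]$ satisfy \eqref{AW} and \eqref{half}. There are constants $C,\gamma>0$, depending only on $Z$, such that the limit process satisfies, for all $1\leq K<N$ and all $x,t>0$:
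\begin{enumerate}
\item[(a)] $\Prob(\cG_K)\geq1-Ce^{-\gamma K^{1/5}}$;
\item[(b)] $\Prob\big(|T_K-\frac1K+\frac1N|>xK^{-3/2}\big)\leq Ce^{-x}+Ce^{-\gamma K^{1/5}}$;
\item[(c)] $\Prob(T_1>t)\leq Ce^{-\gamma t^{1/5}}$.
\end{enumerate}
Moreover, as $N\to\infty$:
\begin{enumerate}
\item[(d)] $T_1$ converges in law, with all its moments, to an almost surely positive and finite random variable;
\item[(e)] for each $K$, the density of $\theta^{(K)}$ converges in $L^1$ to a density $p_K$. As $K\to\infty$ we have $\|p_K-g_K\|_1\to0$, where
\[
g_K=\one_{\{D\leq2K^{3/5}\}}\prod_{m\geq1}(1+2c_m)\,e^{-2c_m|S_m|^2/K}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Since $c_m\to0$, Lemma \ref{lem:integrable} applies to all the sequences $b(s)$ with common constants. In (a) and (b) we may assume $K\geq K_0$, by enlarging $C$. Except in (b), $f_k$ denotes the density for $\lambda=0$. By \eqref{density} and $f_N=1$, we have $\|f_k\|_p\leq C$ for $K_0\leq k\leq N$.

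(a) Consider the stage with $k$ clusters. By \eqref{speed} and Lemma \ref{lem:quadrature}, while $D\leq r_k$ all speeds are at most $Cr_k$ in a suitable rotating frame. Moving each point by at most $d$ changes $D$ by at most $2kd$. So $D$ needs a time greater than $\gamma/k$ to rise from $r_k/2$ to $r_k$. On $\cG_k\setminus\cG_{k-1}$, the configuration $\theta^{(k)}$ therefore lies in
\[
\{D>r_k/2\}\cup\{\tau>\gamma/k\}.
\]
By \eqref{DKW} and \eqref{survival}, this set has measure at most $2e^{-k^{1/5}/8}+e^{-a\gamma(k-1)}$. H\"older's inequality gives $\Prob(\cG_k\setminus\cG_{k-1})\leq Ce^{-\gamma k^{1/5}}$. Sum over $K<k\leq N$, noting that $\cG_N$ is the sure event.

(b) Integrate \eqref{density} with $\lambda=\pm K^{3/2}$. By Lemma \ref{lem:integrable},
\[
\E\Big[\exp\Big(\pm K^{3/2}\Big(T_K-\frac1K+\frac1N\Big)\Big);\,\cG_K\Big]\leq C .
\]
Now use Markov's inequality and (a).

(c) By \eqref{density}, $f_K\leq Ce^{CK^{1/5}}$. The remaining time $T_1-T_K$ is a function of $\theta^{(K)}$. Applying \eqref{crude} to $K$ uniform clusters gives
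\[
\Prob(T_1-T_K>t/2,\ \cG_K)\leq e^{C_1K-at/2},\qquad K_0\leq K<N,
\]
for some $C_1\geq\log(2/a)$. For large $t$, take $K=\lfloor at/(4C_1)\rfloor$. If $N\leq K$, the claim follows directly from \eqref{crude}. Otherwise combine the last display with (a), and use (b) to bound $\Prob(T_K>t/2)$.

(d) and (e) Let $p_K^N$ be the density of $\theta^{(K)}$, and put $\tilde u_K=e^{CK^{-1/5}}u_K\one_{\{D\leq2K^{3/5}\}}$. Both $p_K^N$ and $\tilde u_K$ dominate $f_K$, whose integral is $\Prob(\cG_K)$. Hence
\[
\|p_K^N-\tilde u_K\|_1\leq1+\int\tilde u_K-2\,\Prob(\cG_K).
\]
At fixed $K$, $\tilde u_K$ tends uniformly to $e^{CK^{-1/5}}g_K$ as $N\to\infty$. By Lemma \ref{lem:integrable}, $\int g_K\to1$ as $K\to\infty$. Together with (a), this shows that
\[
\delta_K=\limsup_{N\to\infty}\|p_K^N-g_K\|_1\longrightarrow0\qquad(K\to\infty).
\]

For $k\leq K$, the configuration $\theta^{(k)}$ is obtained from $\theta^{(K)}$ by a rule that does not depend on $N$. Thus
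\[
\limsup_{N,N'\to\infty}\|p_k^N-p_k^{N'}\|_1\leq2\delta_K\qquad\text{for all large }K .
\]
So $(p_k^N)_N$ is a Cauchy sequence in $L^1$, and (e) follows.

The same bound holds in total variation for the laws of $T_1-T_K$. By (b), $T_K\to0$ in probability as $K\to\infty$, uniformly in $N$. The laws of $T_1$ therefore form a Cauchy sequence in the L\'evy metric, and so they converge. The moments converge by (c). Finally $T_1\geq T_K$, and by (b), $\limsup_N\Prob(T_K\leq1/(2K))\to0$ as $K\to\infty$. Hence the limit law has no atom at zero.
\end{proof}

\begin{rem}
By Proposition \ref{prop:limit}, part (c) says the following about the original network:
\[
\sup_N\ \limsup_{\eps\to0}\ \Prob\Big(\text{synchronization takes more than }\frac t{\eps\Delta}\text{ periods}\Big)\leq Ce^{-\gamma t^{1/5}}.
\]
\end{rem}

\begin{rem}\label{rem:variance}
By (e) and the proof of Lemma \ref{lem:integrable}, the variables $|S_m|^2/K$, $m\geq1$, are asymptotically independent and exponential under $p_K$, with means $1/(1+2c_m)$. Modes with $c_m>0$ thus fluctuate less than they do for independent phases. The fluctuations of a mode diverge as $c_m$ decreases to $-1/2$.
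\end{rem}

\subsection{Beyond the threshold}

\begin{thm}\label{thm:beyond}
Let $Z\in C^4[0,1]$ satisfy \eqref{AW}, and suppose that $c_m\leq-1/2$ for some $m\geq1$. Then the limit process has the following properties.
\begin{enumerate}
\item[(a)] For every fixed $K$, $\Prob(\cG_K)\to0$ as $N\to\infty$.
\item[(b)] Suppose also that no $c_m$ equals $-1/2$. There are $\eta,\gamma>0$ such that, with probability tending to $1$ as $N\to\infty$, the process visits a configuration with $k>\gamma\log N$ clusters and $D>\eta k$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The events $\cG_K$ increase with $K$, so we may assume $K\geq K_0$. By \eqref{density}, $\Prob(\cG_K)\leq e^{CK}\Pi(s_K)$. As $N\to\infty$, at least one factor $1+2b_m(s_K)$ tends to zero, and the product of the others stays bounded.

(b) We use a fixed kernel whose coefficients lie strictly between the two roots:
\[
b_m=\begin{cases}\frac12\big(c_m-\frac12\big),&c_m<-\frac12,\\[2pt] c_m-\delta m^{-2},&c_m>-\frac12.\end{cases}
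\]
The first case occurs for finitely many $m$, and for at least one. For small $\delta>0$ there are therefore $\delta',\sigma>0$ such that
\[
(1+2b_m)(c_m-b_m)\geq\frac{\delta'}{(2\pi m)^2}\quad\text{for all }m\neq0,\qquad
\sum_m(b_m-c_m)=2\sigma .
\]

Take $r_k=\eta k$, $\lambda=0$ and $w_k=A\,(k/(N+1))^\sigma e^{-\Phi_b}$. On $\{D\leq\eta k\}$ we have $R\leq1+\eta Q$, so \eqref{key} gives
\[
\log\frac{\cL w_k}{k(k-1)\cA w_{k+1}}\geq-\frac\sigma k+\frac{\delta'Q}{k^2}+\frac{2\sigma}k-\frac{C(1+\eta Q)}{k^2}\geq0
\]
for a small fixed $\eta$ and all large $k$.

Let $\cE=\{\Phi_b\leq x\}\subset\T^N$. Since the initial configuration has $\E|S_m|^2=N$, we have $\Prob(\cE^c)\leq\sum_m|b_m|/x$. By \eqref{onestep}, the choice $A=e^{x+C}$ ensures $\one_\cE\leq\cA w_{N+1}$. For large $K<N$, Proposition \ref{prop:comparison} and $|\Phi_b|\leq Ck$ now give
\[
\Prob(\cG_K)\leq\frac Cx+e^{x+C_2K}\Big(\frac{K+1}{N+1}\Big)^\sigma .
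\]
Take $K=\lfloor\sigma\log N/(2C_2)\rfloor$. Let $N\to\infty$, and then $x\to\infty$.
\end{proof}

\begin{rem}
The value $-1/2$ has a heuristic explanation, which the proofs do not use. When $k$ clusters remain, the initial fluctuation in mode $m$ has relative size $N^{-1/2}(k/N)^{c_m}$. The mergers generate fresh fluctuations of relative size $k^{-1/2}$. For $k\ll N$ the former dominates precisely when $c_m<-1/2$. The same competition produces the threshold $1/2$ for generalized P\'olya urns \cite{Janson}.
\end{rem}

\section{Networks of integrate-and-fire oscillators}

An integrate-and-fire oscillator has a state $x=f(\pp)$ with $f'>0$. A pulse adds $\eps$ to the state, so that $Z=1/f'$. We locate the standard models with respect to \eqref{half}.

\paragraph{The logarithmic model.} The solvable example of \cite{MS} is $f(\pp)=\ell^{-1}\log(1+(e^\ell-1)\pp)$ with $\ell>0$. Here $Z$ is affine and $\Delta=\ell$, so Theorem \ref{thm:kingman} applies. For every $N$, the number of periods to synchrony, multiplied by $\eps\ell$, converges in law as $\eps\to0$ to
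\[
\sum_{k=2}^N\frac{E_k}{k(k-1)},
\]
where the $E_k$ are independent exponential variables of mean one. The same holds, with $\Delta$ in place of $\ell$, for every positive quadratic polynomial $Z$ with $Z(1)>Z(0)$.

\paragraph{The leaky model.} Here $Z$ is proportional to $e^{\ell\pp}$, where $\ell>0$ is the leak rate times the period. We find
\[
c_m=\frac{\ell^2}{\ell^2+4\pi^2m^2}>0 .
\]

\paragraph{The quadratic model.} After scaling, $\dot x=1+x^2$ on $[\underline x,\overline x]$. Put $\omega=\arctan\overline x-\arctan\underline x$. It is shown in \cite[Sec.~4]{AW} that $Z'(\pp)+Z'(1-\pp)$ is a multiple of $\cos((2\pp-1)\omega)$, and that \eqref{AW} holds exactly when $\underline x+\overline x<0$ and $\omega<\pi/2$. In that range
\[
c_m=-\frac{\omega^2}{\pi^2m^2-\omega^2}>-\frac13 .
\]

\begin{cor}
Theorem \ref{thm:main} applies to every leaky integrate-and-fire model, and to every quadratic one that satisfies \eqref{AW}.
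\end{cor}

By Remark \ref{rem:variance}, the surviving clusters are more regularly placed than independent points in the leaky case, and less regularly placed in the quadratic case.

\paragraph{A model that crosses the threshold.} For $0\leq h<1$, let
\[
Z(\pp)=1+\int_0^\pp\Big(1-h+\frac{8h}3\sin^4\pi y\Big)dy,\qquad f'=1/Z .
\]
Then $f$ is increasing and strictly concave, so the theorem of \cite{MS} applies for every $h$. The coefficients are $c_1=-2h/3$, $c_2=h/6$ and $c_m=0$ for $m\geq3$. At $h=0$ the genealogy is Kingman's coalescent, and Theorem \ref{thm:main} applies for $h<3/4$. Even spreading fails for $h\geq3/4$, and macroscopic unevenness develops for $h>3/4$.

\section{Summary and discussion}

In the weak coupling limit, the function $Z'(\pp)+Z'(1-\pp)$ carries more information than the synchronization criterion for which it was introduced in \cite{AW}. It is constant exactly when the absorptions form Kingman's coalescent. Its normalized cosine coefficients exceed $-1/2$ exactly when the clusters of a large population stay evenly spread. In that case the synchronization time stays bounded in law, however many oscillators take part.

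These conclusions have three limitations. First, the pulse strength tends to zero before the population grows, so we make no claim about the regime where $N\eps$ is of order one. Second, the pulses are non-additive, which is used in \eqref{transversal} and \eqref{div}. Third, the threshold is proved sharp for even spreading, and not for boundedness of the synchronization time. Beyond the threshold the network still synchronizes, and \eqref{crude} gives $\E T_1\leq CN$, but we do not know whether $T_1$ stays bounded in law. The exponents $3/5$ and $1/5$, and the scale $\log N$ in Theorem \ref{thm:beyond}, have not been optimized.

\end{document}
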